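\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\XI}{\boldsymbol{\xi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Guaranteed Fault Detectability Is Undecidable for a Stable Linear Plant with One On/Off Actuator and One Sensor}
\author{Claude}
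\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fault is $T$-detectable if no $T$ consecutive measurements can be explained by both the system model and the fault model, whatever their initial states. Harirchi and Ozay showed how to decide whether a finite $T$ exists for a class of noise-free switched affine models, and left the case with noise and constraints open. We prove that this case is undecidable even for contracting, linear, time-invariant dynamics. The system has one on/off actuator and one sensor with bounded noise, and the fault is that the actuator sticks at one third of its range. There is a fixed rational plant, of very large order, for which no algorithm can tell from the rational sensor coefficients whether this fault is detectable. For one sensor, the fault is undetectable, yet every switching sequence that hides it forever is noncomputable. These results concern an exact noise bound. The critical noise bound can be approximated in polynomial space, and approximating it to a given number of bits is PSPACE-hard for the same plant. No initial state is available to carry a program, so the proof forces a computation to recur in the steady state of a stable filter.
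\end{abstract}

\section{Introduction}

A monitor that supervises a physical process can examine only a limited part of the data that the process generates. If the monitor is to come with a guarantee, its designer must know that this part suffices to expose the faults of interest. Harirchi and Ozay \cite{HO} formalized the requirement for hidden-mode switched affine (SWA) models. They call a fault $T$-detectable when the system and the fault have no common behavior of length $T$, and they check this property with a mixed-integer linear program. One increases $T$ until the program becomes infeasible. If the fault is undetectable, the iteration never ends.

A converse result is therefore needed to tell the designer when to stop. Such a result is given in \cite{HO} for autonomous models without noise or state constraints, and the general case is left open there. One would expect at least the stable case to be manageable. A stable plant forgets its initial state and its old inputs exponentially fast. It seems, then, that a fault that can hide forever should be able to hide behind a periodic switching pattern, which a search would find. This paper shows that the expectation is false.

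\subsection{Contributions}

We study a linear plant driven by an on/off actuator whose position is not measured. In the fault model the actuator is stuck one third open, much like the stuck valve in the radiant heating example of \cite{HO}. There is one sensor, and its noise is bounded. There is no process noise, parametric uncertainty or measured input, and the state constraints never become active. All modes share one system matrix, whose norm can be as small as we wish. We construct a single plant of this kind with three properties (Theorem~\ref{thm:main}).
\begin{itemize}
\item Deciding whether a given rational sensor makes the fault $T$-detectable for some $T$ is equivalent to the halting problem. In particular, $T$ has no computable bound.
\item For one rational sensor the fault is undetectable, but no computable switching sequence hides it forever, from any initial states.
\item The noise bound at which detectability is lost can be computed to $k$ bits in polynomial space, and this task is PSPACE-hard.
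\end{itemize}
The plant has very large order, and the first two properties concern an exactly specified noise bound.

The main difficulty is that $T$-detectability quantifies over all initial states. For a stable plant it is a property of the steady state, where no instant is distinguished and nothing tells a simulated machine to start. We resolve this in two steps. First, we give finitely many linear inequalities with exponentially decaying coefficients that force a hierarchy of time scales, and with it ever longer runs of the machine (Sections~\ref{sec:clock} and~\ref{sec:comp}). Second, we merge these inequalities into one two-sided bound on one scalar filter with binary input (Section~\ref{sec:siso}).

\subsection{Literature Review on Detectability and Decidability}

The converse theorem of \cite{HO} rests on the decidability of pathwise observability \cite{BE}. The argument is about subspaces and does not apply to bounded noise. Distinguishability of noisy linear models on a given horizon is treated in \cite{RS}. For SWA models, Harirchi, Yong and Ozay \cite{HYO} introduce a distinguishability index and suggest stopping the iteration when the index reaches a plateau. Our result shows that no algorithmic stopping rule is correct on all instances. On the positive side, stable switched systems have arbitrarily accurate finite abstractions \cite{GPT}. Proposition~\ref{prop:crit} below is an elementary instance of that principle.

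Mortality of piecewise affine maps, which also quantifies over all initial states, is undecidable \cite{BBKPT}. The proof stores a Turing tape in the state and reads it with expanding maps, which are not available here. Point-to-point reachability of linear systems is undecidable when the input ranges over a finite union of affine subspaces \cite{Fij}. Contracting affine maps that write digits at different speeds give undecidability results for fractals \cite{Dube,JK} and discounted-sum automata \cite{BH}, and we use this device too. In those works a condition is imposed on a word with a distinguished first letter. Ours must hold at every time of a two-sided sequence. The same distinction separates the halting problem from the immortality problem \cite{Hooper}, and tiling with a prescribed corner from the domino problem \cite{Berger}.

The layout of our computation is due to Aanderaa and Lewis \cite{AL} and, in the form used here, to Greenfeld and Tao \cite{GT}. A position carries its last nonzero digits in two prime bases, together with a tile indexed by its two valuations. Greenfeld and Tao enforce this layout by rules along the lines of a two-dimensional board. What is new here is that stable rational filters acting on a single sequence suffice, and that one filter can do the work of all of them. Our noncomputability result is an analogue of those of Hanf and Myers for tilings \cite{Hanf,Myers}, and the PSPACE lower bound uses corridor tilings \cite{vEB}.

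\medskip
\noindent\emph{Notation:} We write $\N=\{0,1,\dots\}$, $\|\cdot\|$ for the infinity norm and its induced matrix norm, and $\|\cdot\|_1$ for the sum of the absolute values of entries or coefficients. The indicator of a statement is $\ind{\cdot}$. For a prime $p$, $v_p(k)$ is the exponent of $p$ in $k$, $\F_p^*$ is the set of nonzero residues modulo $p$, and $\langle r\rangle\in\{1,\dots,p-1\}$ is the representative of $r\in\F_p^*$.

\section{Modeling Framework}

In this section we define the pair of models that is used throughout.

\begin{definition}[On/off plant and stuck actuator]\label{def:plant}
A \emph{plant} is a rational pair $(\A,\bb)\in\R^{n\times n}\times\R^n$ with $\|\A\|\le 1/2$ and $\|\bb\|\le1$. A \emph{sensor} is a rational row vector $\C\in\R^{1\times n}$. The system model $\G$ and the fault model $\G^f$ are
\begin{equation}\label{eq:models}
\begin{aligned}
\G:&& \x_{k+1}&=\A\x_k+\sigma_k\bb, & y_k&=\C\x_k+\eta_k,\\
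\G^f:&& \bar\x_{k+1}&=\A\bar\x_k+\tfrac13\bb, & y_k&=\C\bar\x_k+\bar\eta_k .
\end{aligned}
\end{equation}
The mode $\sigma_k\in\{0,1\}$ is hidden and arbitrary, $|\eta_k|,|\bar\eta_k|\le1$, and the states lie in $\X=[-2,2]^n$.
\end{definition}

These are SWA models in the sense of \cite{HO}, with two modes and one mode, respectively. The box $\X$ is invariant for both, so it restricts only the initial states.

\begin{definition}[$T$-detectability \cite{HO}]
The \emph{length-$T$ behavior} $\mathcal B^T$ of a model is the set of sequences $y_0,\dots,y_{T-1}$ that it can generate. The fault is \emph{$T$-detectable} if $\mathcal B^T(\G)\cap\mathcal B^T(\G^f)=\emptyset$. It is \emph{detectable} if it is $T$-detectable for some finite $T$.
\end{definition}

The difference $\XI_k=\x_k-\bar\x_k$ obeys
\begin{equation}\label{eq:diff}
\XI_{k+1}=\A\XI_k+(\sigma_k-\tfrac13)\bb .
\end{equation}
Call a finite or infinite mode sequence $(\sigma_k)_{0\le k<T}$ \emph{masking} if there is an initial state with $\|\XI_0\|\le4$ for which $|\C\XI_k|\le2$ for $0\le k<T$. These are exactly the mode sequences under which the two models can produce the same output. Thus the fault is $T$-detectable if and only if there is no masking word of length $T$. Every block of a masking sequence is masking, and a linear program decides whether a finite word is masking.

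\section{Problem Statements}

The first problem is the converse problem of \cite{HO}, restricted to the models \eqref{eq:models}.

\begin{problem}\label{pr:exact}
Given a plant and a sensor, determine whether the fault is detectable.
\end{problem}

A \emph{schedule} is a two-sided sequence $\sigma\in\{0,1\}^{\Z}$. Define its steady-state response and the \emph{critical noise bound} by
\begin{equation}\label{eq:crit}
z_k(\sigma)=\sum_{e\ge0}\C\A^e\bb\,(\sigma_{k-1-e}-\tfrac13),
\qquad
\epsilon^*(\C)=\frac12\min_\sigma\,\sup_{k\in\Z}|z_k(\sigma)| .
\end{equation}
The minimum exists because the supremum is lower semicontinuous on the compact set of schedules.

\begin{problem}\label{pr:approx}
Given a plant, a sensor and an integer $k$ in unary, compute $\epsilon^*(\C)$ to within $2^{-k}$.
\end{problem}

The two problems are linked by fading memory. Suppose that a solution of \eqref{eq:diff} with $\|\XI_0\|\le4$ is driven by modes that agree with a schedule $\sigma'$ at the times $k-R,\dots,k-1$, where $0\le R\le k$. At time $k-R$, its distance from the steady state under $\sigma'$ is at most $6$. Hence
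\begin{equation}\label{eq:fade}
|\C\XI_k-z_k(\sigma')|\le 6\,\|\C\|_1\,2^{-R}.
\end{equation}

\begin{proposition}\label{prop:crit}
The fault is detectable if and only if $\epsilon^*(\C)>1$. If $\epsilon^*(\C)\le1$, there is an infinite masking sequence.
\end{proposition}

\begin{proof}
If $\epsilon^*\le1$, a minimizing schedule, started from its steady state, is masking on $\N$. Conversely, suppose there is a masking word of length $2^R+R+1$. Two times $R\le k_1<k_2$ in this word are preceded by the same block of $R$ modes. Repeat $\sigma_{k_1},\dots,\sigma_{k_2-1}$ periodically. Every block of length $R$ of the resulting schedule precedes a time in $[k_1,k_2)$ in the original word. By \eqref{eq:fade}, $\epsilon^*\le1+3\|\C\|_12^{-R}$. If the fault is not detectable, this holds for every $R$.
\end{proof}

\begin{remark}\label{rem:unbounded}
The same equivalence holds for $\X=\R^n$ and any Schur stable $\A$. Indeed, $n$ common outputs bound $\C\A^k\XI_0$ for $k<n$. Modulo the unobservable subspace, $\XI_0$ then lies in a fixed bounded set, and the proof goes through with other constants. Detectability therefore depends only on the impulse response $(\C\A^e\bb)_{e\ge0}$.
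\end{remark}

\section{Converse Results for Detectability}

This section proves the following theorem.

\begin{theorem}\label{thm:main}
For every rational $\rho\in(0,1/2]$ there is a plant $(\A,\bb)$ with $\|\A\|\le\rho$ for which the models \eqref{eq:models} have the following properties.
\begin{enumerate}
\item[(i)] The set of sensors for which the fault is detectable is recursively enumerable, and the halting problem many-one reduces to it. In particular, Problem~\ref{pr:exact} is undecidable.
\item[(ii)] There is a sensor for which infinite masking sequences exist, but none is computable.
\item[(iii)] Problem~\ref{pr:approx} for this plant is solvable in polynomial space and is PSPACE-hard.
\end{enumerate}
\end{theorem}

We first work with many inequalities on sequences over a large alphabet. We use them to build two clocks and then to run a Turing machine. Finally, we pass to a binary input and a single sensor.

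\subsection{Linear Tests}

Let $\Gamma$ be a finite alphabet and let $u\in\Gamma^\Z$. Positions of $u$ will correspond to reversed time, so larger indices lie further in the past. Let $B\ge11$ be an integer and let $\lambda\in(0,1/(4B)]$ be rational. Set
\[
\mu=\lambda^8,\qquad Q(z)=\prod_{j=1}^{9}(1-\lambda z^j)(1-\mu z^j).
\]

\begin{definition}[Test]
A \emph{test} is an expression
\[
\Theta(o)=\sum_{e\ge0}\theta(e,u_{o+e})
\]
such that, for each $\gamma\in\Gamma$, $\sum_e\theta(e,\gamma)z^e=P_\gamma(z)/Q(z)$ for a rational polynomial $P_\gamma$ of degree at most $91$. The sequence $u$ \emph{passes} the test if $\Theta(o)\ge0$ at every \emph{origin} $o\in\Z$.
\end{definition}

Tests form a vector space over the rationals. Since $\deg Q=90$, this space contains the constants and, for rational-valued $g$ and $1\le j\le9$, the expressions
\[
g(u_o),\qquad g(u_{o+1}),\qquad \sum_{i\ge1}\lambda^ig(u_{o+ji}),\qquad \sum_{i\ge1}\mu^ig(u_{o+ji}).
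\]
We may also let an inequality depend on the letter at the origin. The requirement that $\Theta(o)\ge0$ whenever $u_o=\gamma$ is expressed by the test $\Theta(o)+\Lambda\ind{u_o\ne\gamma}$, where $\Lambda$ is a rational bound on $|\Theta|$. Such an inequality thus amounts to $|\Gamma|$ tests, and we use this convention without further comment.

\begin{lemma}\label{lem:lead}
Let $\phi_1,\phi_2,\dots$ be integers with $|\phi_i|\le B$, whose first nonzero term is $\phi_{i_0}$, and let $0<r\le1/(4B)$. Then $\sum_i r^i\phi_i$ has the sign of $\phi_{i_0}$, and its absolute value lies between $r^{i_0}/2$ and $2Br^{i_0}$.
\end{lemma}

\begin{proof}
The later terms contribute at most $Br^{i_0+1}/(1-r)\le r^{i_0}/3$ in absolute value.
\end{proof}

\subsection{Clocks}\label{sec:clock}

A test can see the distant past only at origins where its leading terms cancel exactly. We now force such origins to exist, to every depth.

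Let $\W$ be a finite set with a map $w:\W\to\{0,1\}$, and take
\[
\Gamma=\F_5^*\times\F_7^*\times\W,\qquad u_k=(s^{(5)}_k,s^{(7)}_k,t_k),\qquad w_k=w(t_k).
\]
Fix $p\in\{5,7\}$, write $s_k=s_k^{(p)}$, and let $J_p=\{1,\dots,p+2\}\setminus\{p\}$. The \emph{error forms} of the $p$-clock are
\begin{equation}\label{eq:G}
G(o,i)=\langle s_{o+di}\rangle-\langle d\,s_{o+i}\rangle,\qquad d\in J_p,
\end{equation}
and, for $p=5$ only, also $G(o,i)=w_{o+di}-w_{o+i}$ for $d\in J_5$. All of them satisfy $|G|\le5$.

Put $r=s_o$, and let $j<l$ be the two least elements of $\{1,2,3\}$ that differ from $-r$ in $\F_p$. Thus $j=1$ unless $r=-1$, in which case $j=2$. The \emph{slack form} is
\begin{equation}\label{eq:F}
F_p(o,i)=\ind{s_{o+ji}=r+j}-\ind{s_{o+li}=lj^{-1}(r+j)} .
\end{equation}
If all error forms vanish at $(o,i)$, then $s_{o+ji}=js_{o+i}$ and $s_{o+li}=ls_{o+i}$, so $F_p(o,i)=0$ as well. The \emph{$p$-clock tests} are
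\begin{equation}\label{eq:clock}
\sum_{i\ge1}\lambda^i\big(6F_p(o,i)\pm G(o,i)\big)\ge0,
\end{equation}
for both signs and every error form $G$. By Lemma~\ref{lem:lead}, \eqref{eq:clock} says that the first nonzero term, if there is one, is positive.

\begin{proposition}\label{prop:clock}
Suppose $u$ passes the $p$-clock tests. Then there are integers $c_0,c_1,\dots$ with $c_{m+1}\equiv c_m \pmod{p^m}$ such that
\[
F_p(o,i)=0\quad\text{whenever } o\equiv c_m\!\!\pmod{p^m}\text{ and }p^m\nmid i .
\]
For $p=5$ there are also bits $\omega_0,\omega_1,\dots$ such that $w_k=\omega_m$ whenever $k\equiv c_m\pmod{5^m}$ and $k\not\equiv c_{m+1}\pmod{5^{m+1}}$.
\end{proposition}

\begin{proof}
The terms with $i=1$ give $|G(o,1)|\le6F_p(o,1)$ for every error form. Hence each position $o$ is of one of two kinds.
\begin{itemize}
\item It is \emph{counting}: $F_p(o,1)=1$. Then $s_{o+1}=s_o+1$ if $s_o\ne-1$, and $s_{o+2}=1$ if $s_o=-1$.
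\item It is a \emph{hole}: $F_p(o,1)=0$. Then $s_{o+d}=d\,s_{o+1}$ for $d\in J_p$. For $p=5$, also $w_{o+d}=w_{o+1}$.
\end{itemize}

We first show that any $p+1$ consecutive positions contain a hole. Otherwise the digit increases until it equals $-1$ at a position $o$ such that $o$, $o+1$ and $o+2$ are all counting. Then $s_{o+2}=1$ and $s_{o+3}=2$. If $s_{o+1}\ne-1$, then $s_{o+2}=s_{o+1}+1\ne1$. If $s_{o+1}=-1$, then $s_{o+3}=1$. Both cases are contradictory.

Let $c$ be a hole and let $x=s_{c+1}$, so that $s_{c+d}=dx$ for $d\in J_p$. The position $c+1$ is not a hole, because $s_{c+3}=3x\ne4x=2s_{c+2}$. So it is counting, which gives $(1+j)x=x+j$ for some $j\in\{1,2\}$. Hence $x=1$. It follows that $s_{c+p+1}=1$ and $s_{c+p+2}=2$. Since $s_{c+p}\neq0$, the position $c+p$ cannot be counting, and it is again a hole.

By induction, $s_k=k-c$ for all $k>c$ with $k\not\equiv c\pmod p$. In particular, all holes are congruent modulo $p$. Holes occur arbitrarily far to the left, so
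\begin{equation}\label{eq:level}
s_k=k-c\quad\text{for all }k\not\equiv c\!\!\pmod p .
\end{equation}
For $p=5$, the bit $w_k$ is constant on these positions, because $6\in J_5$ links each period to the next.

Now let $o\equiv c\pmod p$ and $p\nmid i$. By \eqref{eq:level}, $s_{o+di}=di$ for $d\in J_p$. All error forms therefore vanish at $(o,i)$, and so does $F_p$. Consider the subsampled sequence $u'_k=u_{c+pk}$. The value of any form for $u'$ at $(k,i)$ is its value for $u$ at $(c+pk,pi)$. Hence each series \eqref{eq:clock} for $u'$ at $k$ has the same first nonzero coefficient as the series for $u$ at $c+pk$. Thus $u'$ passes the $p$-clock tests too.

Repeat the argument, and let $c_m+p^m\Z$ be the set of positions that remain after $m$ subsamplings. If $o$ lies in this set and $v_p(i)=m'<m$, then $F_p(o,i)=0$ by the argument applied to the $m'$-th subsampled sequence. The bit $\omega_m$ is the constant value of $w$ off the holes of the $m$-th subsampled sequence.
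\end{proof}

We call $\omega=(\omega_m)_{m\ge0}$ the \emph{label} of $u$.

\begin{remark}\label{rem:local}
The bit $\omega_m$ can be computed from any $5^{m+1}$ consecutive letters. By \eqref{eq:level}, at least four of any five consecutive values of $k-s_k$ equal $c$ modulo $5$, which locates the holes. One subsamples and repeats. In particular, the label is invariant under shifts of $u$.
\end{remark}

\subsection{Computation in the Steady State}\label{sec:comp}

Let $\W$ now be a set of Wang tiles. Each tile $t$ has colors $\mathrm{N}(t),\mathrm{S}(t),\mathrm{E}(t),\mathrm{W}(t)\in\{1,\dots,B\}$, and a subset $\W_0$ consists of \emph{corner tiles}. A \emph{tiling} is a map $\tau:\N^2\to\W$ with $\tau(0,0)\in\W_0$ and
\[
\mathrm{E}(\tau(x,y))=\mathrm{W}(\tau(x+1,y)),\qquad \mathrm{N}(\tau(x,y))=\mathrm{S}(\tau(x,y+1)).
\]
We use the classical simulation of machines by tilings with a prescribed corner; see \cite{Robinson,Hanf}.

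\begin{lemma}\label{lem:wang}
Let $\TM$ be a Turing machine with a one-way infinite tape, a read-only track of which holds an input $\omega\in\{0,1\}^\N$. There are $\W$, $\W_0$ and $w$ such that, in every tiling, $w(\tau(x,y))=\omega_x$ does not depend on $y$, and the sequences $\omega$ that arise from tilings are exactly the inputs on which $\TM$ does not halt.
\end{lemma}

In this construction the corner tile starts the initial row and a left wall. Vertical colors carry the tape cells, horizontal colors carry the moves of the head, and no tile continues a halting state.

We place the tile $\tau(x,y)$ at distance $5^x7^y$ from an origin. A step to the east is then multiplication by $5$, and a step to the north is multiplication by $7$. Define
\begin{align*}
E_1(o)&=\sum_{i\ge1}\mu^i\big(\mathrm{E}(t_{o+i})-\mathrm{W}(t_{o+5i})\big), &
E_2(o)&=\sum_{i\ge1}\mu^i\big(\mathrm{N}(t_{o+i})-\mathrm{S}(t_{o+7i})\big),\\
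E_3(o)&=\mu\,\ind{t_{o+1}\notin\W_0}, &
E_4(o)&=\sum_{i\ge1}\mu^i\big(w_{o+i}-\ind{5^N\mid i}\big).
\end{align*}
The parameter $N\in\N$ enters only through the rational constant $\mu^{5^N}/(1-\mu^{5^N})$ in $E_4$. We do not ask these mismatches to vanish at every origin. We ask that they be covered by the slack of the clocks:
\begin{equation}\label{eq:tile}
K(o)\pm E_a(o)\ge0,\qquad K(o)=\sum_{i\ge1}\lambda^i\big(F_5(o,i)+F_7(o,i)\big).
\end{equation}
The tests \eqref{eq:tile} are the \emph{tile tests} for $a=1,2,3$ and the \emph{input tests} for $a=4$.

\begin{proposition}\label{prop:comp}
The labels of the sequences that pass the tests of both clocks and the tile tests are exactly the inputs on which $\TM$ does not halt. Some sequence passes these tests and the input tests if and only if $\TM$ does not halt on $0^N111\cdots$.
\end{proposition}

\begin{proof}
Suppose $u$ passes the clock and tile tests. By the Chinese remainder theorem, for each $m$ there is an origin $o_m$ that lies in both residue classes given by Proposition~\ref{prop:clock}, one modulo $5^m$ and one modulo $7^m$. The terms of $K(o_m)$ with $i<5^m$ vanish. Hence $K(o_m)\to0$, and $E_a(o_m)\to0$ for $a\le3$.

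Pass to a subsequence along which $t_{o_m+i}$ is eventually equal to some $t_i^*$, for every $i\ge1$. By Lemma~\ref{lem:lead}, each fixed term of $E_a(o_m)$ vanishes for large $m$. Thus
\[
t_1^*\in\W_0,\qquad \mathrm{E}(t_i^*)=\mathrm{W}(t_{5i}^*),\qquad \mathrm{N}(t_i^*)=\mathrm{S}(t_{7i}^*),
\]
and $\tau(x,y)=t^*_{5^x7^y}$ is a tiling. For $m>x$, Proposition~\ref{prop:clock} gives $w_{o_m+5^x}=\omega_x$. The input of this tiling is therefore the label $\omega$, and $\TM$ does not halt on it. If $u$ also passes the input tests, the same argument gives $w(t_i^*)=\ind{5^N\mid i}$, that is, $\omega=0^N111\cdots$.

Conversely, let $\tau$ be a tiling with input $\omega$. For $k\ne0$ set
\begin{equation}\label{eq:model}
s_k^{(p)}=k/p^{v_p(k)}\bmod p,\qquad t_k=\tau\big(v_5(k),v_7(k)\big),
\end{equation}
so that $w_k=\omega_{v_5(k)}$. We check the tests at an origin $o\ge1$, where only positive positions are involved.

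Fix $p$ and let $m=v_p(o)$. If $i<p^m$ and $d\in J_p$, then $v_p(o+di)=v_p(i)$ and $s_{o+di}=d\,s_i$. So all forms of the $p$-clock vanish at $(o,i)$. For $i=p^m$, in the notation of \eqref{eq:F}, we have $s_{o+ji}=r+j$ and $s_{o+li}=r+l$. Since $j(r+l)-l(r+j)=r(j-l)\ne0$ in $\F_p$, we get $F_p(o,p^m)=1$. As $|G|\le5$, the tests \eqref{eq:clock} hold. Applying Lemma~\ref{lem:lead} to $F_5$ and $F_7$ separately also gives
\begin{equation}\label{eq:slack}
K(o)\ge\lambda^{\ell}/2,\qquad \ell=\min\{5^{v_5(o)},7^{v_7(o)}\}.
\end{equation}

For $1\le e<\ell$, the integers $o+e$ and $e$ have the same two valuations, so $t_{o+e}=t_e$. Because $\tau$ is a tiling, the $i$-th terms of $E_1(o)$, $E_2(o)$ and $E_3(o)$ vanish when $7i<\ell$. The same holds for $E_4(o)$ if $\omega=0^N111\cdots$. A first nonzero term therefore has an index $i_0\ge1$ with $7i_0\ge\ell$, and
\[
|E_a(o)|\le2B\mu^{i_0}=2B\lambda^{i_0}\lambda^{7i_0}\le\lambda^{\ell}/2\le K(o).
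\]

It remains to define $u_0$. Choose a letter that equals $u_{m!}$ for infinitely many $m$. For fixed $k\ne0$ we have $u_{m!+k}=u_k$ for large $m$. So $u$ is a limit of its own shifts by $m!$, and by continuity the tests hold at every origin. Its label is $\omega$ by \eqref{eq:model}.
\end{proof}

\subsection{Reduction to One Actuator and One Sensor}\label{sec:siso}

Let $\Theta_1,\dots,\Theta_q$ be tests over any alphabet $\Gamma$, with coefficients $\theta_1,\dots,\theta_q$ and $q\ge3$. Identify the letters with $q+1,\dots,q+|\Gamma|$, and set
\[
\nu_i=10^i,\qquad V=\{\nu_1,\dots,\nu_{q+|\Gamma|}\},\qquad L=10^{q+|\Gamma|+1}.
\]
Given a schedule $\sigma$, put $\beta_k=\sigma_{-k}$ and call $k$ a \emph{pulse} if $\beta_k=1$. We say that $\sigma$ \emph{encodes} $u$ if its pulses are exactly
\[
oL+\nu_1,\ \dots,\ oL+\nu_q\quad\text{and}\quad oL+\nu_{u_o},\qquad o\in\Z .
\]
Each frame of length $L$ thus has one pulse for each test and one for the letter. Comparing decimal digits gives the following property.
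\begin{enumerate}
\item[(U)] Two sums of the same number (at most three) of elements of $V$ are congruent modulo $L$ only if they have the same terms, counted with multiplicity.
\end{enumerate}

\begin{lemma}\label{lem:clique}
Let $Y$ be a set of residues modulo $L$ with $Y-Y\subseteq V-V$. Then $Y\subseteq x+V$ or $Y\subseteq x-V$ for some $x$. If $Y$ contains $\nu_1,\nu_2,\nu_3$, then $Y\subseteq V$.
\end{lemma}

\begin{proof}
For the first claim, translate $Y$ so that it contains $0$. Every other element is $\nu_i-\nu_j$ for a unique pair $(i,j)$ with $i\ne j$. By (U), the difference of two such elements lies in $V-V$ only if their pairs agree in one coordinate. If any two pairs of a family agree in a coordinate, then all of them agree in the same coordinate. Hence $Y\subseteq V-\nu_j$ or $Y\subseteq\nu_i-V$.

For the second claim, suppose $\nu_1\equiv x+\nu_i$ and $\nu_2\equiv x+\nu_j$. Then $i=1$ by (U), so $x\equiv0$. Suppose instead that $Y\subseteq x-V$ and $\nu_1\equiv x-\nu_i$. Then $\nu_2\in Y$ forces $i=2$, while $\nu_3\in Y$ forces $i=3$, which is impossible.
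\end{proof}

\begin{proposition}\label{prop:siso}
Fix $q$, $|\Gamma|$ and a rational $\rho\in(0,1/2]$. For every sufficiently small rational $\lambda>0$ there is a plant with $\|\A\|\le\rho$ and the following property. From any $q$ tests over $\Gamma$ one can compute, in polynomial time, a sensor $\C$ and a rational $\kappa>0$ such that:
\begin{enumerate}
\item[(a)] if $\sigma$ encodes a sequence that passes the tests, then $\sup_k|z_k(\sigma)|\le2$;
\item[(b)] if $0\le\delta\le1$ and $\sup_k|z_k(\sigma)|\le2+\kappa\delta$, then a shift of $\sigma$ encodes a sequence with $\Theta_j(o)\ge-\delta$ for all $j$ and $o$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the filter.} Call an integer $e$ \emph{forbidden} if its residue modulo $L$ is not in $V-V$, or if $e=\nu_\gamma-\nu_{\gamma'}$ for two distinct letters $\gamma,\gamma'$. In an encoding, no two pulses are at a forbidden distance.

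Using $\|P/Q\|_1\le\|P\|_1(1-\lambda)^{-18}$, compute a rational $\zeta\in(0,1/4]$ with
\[
\zeta\sum_{j,e,\gamma}|\theta_j(e,\gamma)|\le1/2 .
\]
Define three sequences on $\Z$, which are zero except as follows:
\begin{align*}
h^{\mathrm I}_e&=\begin{cases}21L,& e\text{ forbidden},\ |e|\le L,\\ 2,& e\text{ forbidden},\ L<|e|\le4L,\end{cases}\\
h^{\mathrm{II}}_{\nu_2-\nu_1}&=1,\qquad h^{\mathrm{II}}_{\nu_3-\nu_1}=-1,\\
h^{\mathrm{III}}_{eL+\nu_\gamma-\nu_j}&=-\zeta\,\theta_j(e,\gamma)\qquad(e\ge0,\ \gamma\in\Gamma,\ j\le q).
\end{align*}
By (U), all these indices are distinct and nonzero. The first sequence will enforce the frames, the second will fix their orientation, and the third will evaluate the tests. Note that $\|h^{\mathrm{II}}+h^{\mathrm{III}}\|_1\le3/2$.

Let $S$ be the sum of all entries of the three sequences. It is rational, since the generating functions are rational. The distances $\pm1,\pm2$ are forbidden, so $S\ge84L-1/2$. Put
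\[
M=2S-60L,\qquad h_0=M,\qquad h_e=h^{\mathrm I}_e+h^{\mathrm{II}}_e+h^{\mathrm{III}}_e\quad(e\ne0),\qquad
\psi_k=\sum_{e\ge-4L}h_e\beta_{k+e}.
\]
Then $\frac13\sum_eh_e=S-20L$. This is the midpoint of the interval $[20L,M]$, whose half-width is $S-40L>0$.

\emph{Step 2: the realization.} Let $n=100L$. By the definition of a test,
\[
\frac{2}{S-40L}\sum_{e\ge0}h_{e-4L}z^e=\frac{\tilde P(z)}{Q(z^L)}
\]
for a rational polynomial $\tilde P=\sum_j\tilde P_jz^j$ of degree less than $n$. Write $Q(z^L)=1+\sum_{j=1}^n\tilde Q_jz^j$. Let $\bb$ be the first unit vector, and take the scaled companion form
\[
\A(1,j)=-\rho^{1-j}\tilde Q_j,\qquad \A(j+1,j)=\rho,\qquad \C(j)=\rho^{1-j}\tilde P_{j-1},
\]
with all other entries of $\A$ equal to zero. Then $\sum_e\C\A^e\bb\,z^e=\tilde P(z)/Q(z^L)$.

The pair $(\A,\bb)$ does not depend on the tests, and $n$ does not depend on $\lambda$. For small $\lambda$ we have $\sum_j|\tilde Q_j|\le(1+\lambda)^{18}-1\le\rho^n$, and hence $\|\A\|\le\rho$. By \eqref{eq:crit},
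\[
z_k(\sigma)=\frac{2\,\big(\psi_{4L+1-k}-(S-20L)\big)}{S-40L}.
\]
With $\kappa=2\zeta/(S-40L)$, the bound $\sup_k|z_k|\le2+\kappa\delta$ is therefore equivalent to
\begin{equation}\label{eq:band}
20L-\zeta\delta\le\psi_k\le M+\zeta\delta\quad\text{for all }k .
\end{equation}

\emph{Step 3: proof of (a).} Let $\sigma$ encode $u$, and let $k$ be a pulse. The sequence $h^{\mathrm I}$ contributes nothing to $\psi_k$. By (U), the two entries of $h^{\mathrm{II}}$ both meet a pulse if $k\equiv\nu_1$, and neither does otherwise, so $h^{\mathrm{II}}$ contributes nothing either. Using (U) once more for $h^{\mathrm{III}}$, we obtain
\begin{equation}\label{eq:eval}
\psi_{oL+\nu_j}=M-\zeta\,\Theta_j(o)\quad(j\le q),\qquad \psi_{oL+\nu_{u_o}}=M .
\end{equation}
If $u$ passes the tests, these values lie in $[M-1/2,M]\subseteq[20L,M]$.

If $k$ is not a pulse, there is a pulse at a forbidden distance of at most $L$ from $k$. When $k\notin V$ modulo $L$, this follows from Lemma~\ref{lem:clique} applied to $\{k,\nu_1,\nu_2,\nu_3\}$. Otherwise $k$ is an unused letter position, and we take the letter pulse of the same frame. Hence
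\[
20L\le21L-3/2\le\psi_k\le S+2\le M .
\]
This proves \eqref{eq:band} with $\delta=0$.

\emph{Step 4: proof of (b).} Assume \eqref{eq:band}, where $\zeta\delta\le1/4$. We get two rules.
\begin{enumerate}
\item[(R1)] No two pulses are at a forbidden distance of at most $4L$. Otherwise $\psi_k\ge M+2-3/2$ at one of them.
\item[(R2)] Every position that is not a pulse has a pulse at a forbidden distance of at most $L$. Otherwise $\psi_k\le12L+3/2$ there.
\end{enumerate}
Fix $k_0$, and let $I=[k_0-2L,k_0+2L]$ and $I'=[k_0-L,k_0+L]$. By (R1) and Lemma~\ref{lem:clique}, the residues of the pulses in $I$ lie in $x+\varsigma V$ for some $x$ and some sign $\varsigma$. A position of $I'$ congruent to $x+\varsigma\nu_j$, with $j\le q$, is not at a forbidden distance from any pulse in $I$. By (R2), every such position is a pulse.

Suppose that $\varsigma=-1$, and take the pulse $k\in[k_0-L,k_0)$ with $k\equiv x-\nu_2$. Then $k+\nu_2-\nu_1\equiv x-\nu_1$ is a pulse. The position $k+\nu_3-\nu_1$ is not, because by (U) its residue is not in $x-V$. Thus $\psi_k\ge M+1-1/2$, which contradicts \eqref{eq:band}. Hence $\varsigma=1$.

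The window $I'$ contains pulses congruent to $x+\nu_1$ and $x+\nu_2$, and they also lie in the window $I$ of $k_0+1$. By (U), the residue $x$ is the same for $k_0$ and $k_0+1$. After a shift, $x\equiv0$ for every $k_0$. All pulses then lie in $V+L\Z$, and all test pulses are present.

By (R1), each frame has at most one letter pulse. If a frame had none, its letter positions would violate (R2). So the shifted schedule encodes some $u$, and \eqref{eq:band} and \eqref{eq:eval} give $\Theta_j(o)\ge-\delta$.
\end{proof}

\subsection{Undecidability and Noncomputable Masking}

We construct a separate plant for each part of Theorem~\ref{thm:main}. Their block-diagonal sum, with sensors that vanish on two of the three blocks, has all three properties. In each part, the alphabet, the number of tests and $B$ are fixed first, and $\lambda$ is then taken small enough for Proposition~\ref{prop:siso}.

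\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The set is recursively enumerable because $T$-detectability is decidable for each $T$. Let $\TM$ read its input up to the first $1$ and, having read $0^N1$, simulate the $N$-th Turing machine on a blank tape. Apply Proposition~\ref{prop:siso} to the clock, tile and input tests for $\TM$. The plant does not depend on $N$, and the sensor $\C_N$ is computable from $N$.

By Proposition~\ref{prop:siso} with $\delta=0$, we have $\epsilon^*(\C_N)\le1$ if and only if some sequence passes all the tests. By Propositions~\ref{prop:crit} and~\ref{prop:comp}, the fault is detectable with the sensor $\C_N$ if and only if the $N$-th machine halts.
\end{proof}

\begin{coro}
For the plant of Theorem~\ref{thm:main}, no total computable function of the sensor bounds the least $T$ for all sensors that make the fault detectable.
\end{coro}

\begin{proof}
Checking $T$-detectability at such a bound would decide Problem~\ref{pr:exact}.
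\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $H_0,H_1\subset\N$ be disjoint recursively enumerable sets that no recursive set separates. Let $\TM$ enumerate both sets and halt when it finds $m\in H_i$ with $\omega_m\ne i$. There are inputs on which $\TM$ does not halt, and none of them is computable. Apply Proposition~\ref{prop:siso} to the clock and tile tests for $\TM$, and let $\Omega$ be the set of schedules with $\sup_k|z_k|\le2$. By Proposition~\ref{prop:comp}, $\Omega$ is nonempty and each of its elements has a noncomputable label. In particular, infinite masking sequences exist. We must show that they cannot use the transient to be computable.

For $\sigma\in\Omega$, the frames are located by the pairs of pulses at distance $\nu_2-\nu_1$. By Remark~\ref{rem:local}, we can compute from $m$ a length $R_m$ and a map $\varphi_m:\{0,1\}^{R_m}\to\{0,1\}$ that returns the $m$-th bit of the label on every block of length $R_m$ of every $\sigma\in\Omega$.

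We claim that there is an integer $D$ with the following property: in every masking word of length $2D+R_m+1$, the map $\varphi_m$ takes the same value on the blocks that start at the times $D$ and $D+1$. If not, take a counterexample for each $D$, move the time $D$ to $0$, and pass to a limit. By \eqref{eq:fade}, the limit lies in $\Omega$. It has two blocks with different values of $\varphi_m$, which is impossible. Since masking words can be recognized, such an integer $D_m$ can be found by search.

Let $(\sigma_k)_{k\ge0}$ be masking. All its blocks are masking, so $\varphi_m$ takes a single value $\omega_m$ on all blocks that start at or after $D_m$. The sequence $\omega$ is computable from $\sigma$. By \eqref{eq:fade}, any two-sided limit of shifts of $\sigma$ lies in $\Omega$, and its label is $\omega$. Hence $\omega$ is not computable, and neither is $\sigma$.
\end{proof}

\subsection{Finite Precision}

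\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
\emph{Upper bound.} Truncating the sum in \eqref{eq:crit} after $R$ terms changes $\epsilon^*$ by at most $\|\C\|_12^{-R}$, so a polynomially bounded $R$ suffices. Form the graph whose vertices are the binary words of length $R$ and whose edges join consecutive overlapping words. Weight each vertex by half the absolute value of its truncated response. The truncated critical bound is the least threshold for which there is a cycle with no weight above it. Such a cycle can be guessed one vertex at a time. Savitch's theorem \cite{Savitch} and bisection then give a polynomial-space algorithm.

\emph{Lower bound.} By padding, there is a PSPACE-complete binary language that is decided by a deterministic machine which never leaves its input cells. For an input $\omega_1\cdots\omega_P$, a \emph{row} is a word of length $P$ with three tracks. They hold the input, a configuration of the machine, and a counter in a fixed base, large enough for the counter to exceed the running time.

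From one row to the next, the input is copied and the counter is incremented cyclically. If the counter does not wrap around, the configuration advances by one step, or is repeated if the machine has halted. If the counter wraps around, the old configuration must be accepting and the new one is the initial configuration. Any infinite sequence of rows contains two consecutive wraparounds. Such a sequence therefore exists if and only if the input is accepted, and it can then be taken periodic.

A finite automaton that reads two rows in parallel recognizes the successor relation. Regard its transitions as tiles. The west and east colors are its states, the south and north colors are the symbols of the two rows, and $w$ is the input bit. This tile set does not depend on $\omega$.

We write the rows of tiles one after another. A letter is a triple $u_k=(t_k,f_k,c_k)$, where $t_k$ is a tile, the flag $f_k\in\{0,1\}$ marks the end of a row, and $c_k\in\{0,1\}$ is the parity of the row. If $f_k=0$, we require $\mathrm{E}(t_k)=\mathrm{W}(t_{k+1})$ and $c_{k+1}=c_k$. If $f_k=1$, we require that $\mathrm{E}(t_k)$ be final, that $\mathrm{W}(t_{k+1})$ be initial, and that $c_{k+1}\ne c_k$. Each excluded pair $(\gamma,\gamma')$ gives an integer-valued test $1-\ind{u_o=\gamma}-\ind{u_{o+1}=\gamma'}$.

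We add the test $\sum_{i\ge1}\lambda^if_{o+i}-\lambda^P$. Extend $\omega$ periodically. At origins with $f_o=1$ we impose the following two equalities, each as a pair of inequalities:
\begin{align}
\sum_{i\ge1}\lambda^i(2f_{o+i}+w_{o+i})&=\sum_{i\ge1}\lambda^i\big(2\cdot\ind{P\mid i}+\omega_i\big),\label{eq:rows}\\
\lambda^P\sum_{i\ge1}\lambda^i\,\mathrm{N}(t_{o+i})\ind{c_{o+i}\ne c_o}&=\sum_{i\ge1}\lambda^i\,\mathrm{S}(t_{o+i})\ind{c_{o+i}=c_o}.\label{eq:vert}
\end{align}
The number of tests is fixed, and their numerators have $O(P)$ bits. If $\omega$ is accepted, the periodic sequence of rows passes all of them, so $\epsilon^*\le1$.

Conversely, suppose that all tests hold up to $\delta=\lambda^{2P}/4$. The integer-valued tests then hold exactly, and some flag equals $1$. At a flagged origin, Lemma~\ref{lem:lead} shows that the coefficients of $\lambda,\dots,\lambda^{2P}$ on the two sides agree, both in \eqref{eq:rows} and in \eqref{eq:vert}. By \eqref{eq:rows} and induction, the letters after a flag form rows of length $P$ with input $\omega$. By \eqref{eq:vert}, consecutive rows match vertically. Hence $\omega$ is accepted.

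For a rejected input, Proposition~\ref{prop:siso}(b) therefore gives $\epsilon^*>1+\kappa\delta/2$. The sensor and $\kappa\delta$ are computable in polynomial time, and an approximation of $\epsilon^*$ to within $\kappa\delta/4$ decides the language.
\end{proof}

\section{Generalizations}

The construction has consequences for other fault models and for control. We describe three of them.

\subsection{A Fixed Sensor and a Variable Fault}

In Theorem~\ref{thm:main} the sensor varies. One can instead fix the entire healthy system and vary the direction in which an intermittent fault or an attack enters.

\begin{coro}
There is a fixed rational Schur stable system $\x_{k+1}=\A'\x_k$, $y_k=\C'\x_k+\eta_k$, with one output, $|\eta_k|\le1$ and $\X=\R^n$, for which the following is undecidable. Given a rational vector $\mathbf f$, is the two-mode fault that adds $2\mathbf f$ or $-\mathbf f$ to the state equation at each step detectable?
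\end{coro}

\begin{proof}
Take $\A'=\A^\top$, $\C'=\bb^\top$ and $\mathbf f=\C^\top/3$. The difference of the two models has the same impulse response as \eqref{eq:diff}. Apply Remark~\ref{rem:unbounded} and Theorem~\ref{thm:main}(i).
\end{proof}

\subsection{On/Off Control}

Scheduling on/off equipment so that an output stays in a comfort band is a standard task in building control \cite{NPM}. Its most basic feasibility question is whether the band can be maintained from at least one state.

\begin{coro}
For the plant of Theorem~\ref{thm:main}, it is undecidable, given a sensor $\C$ and a rational $r$, whether there are $\x_0\in\R^n$ and a binary input with $|\C\x_k-r|\le2$ for all $k\ge0$. For one choice of $\C$ and $r$ the answer is yes, but no computable input achieves this from any $\x_0\in\R^n$.
\end{coro}

\begin{proof}
Let $\bar\x=(\mathbf I-\A)^{-1}\bb/3$ and $r=\C\bar\x$. Then $\XI_k=\x_k-\bar\x$ obeys \eqref{eq:diff}, and the requirement is $|\C\XI_k|\le2$. Every infinite masking sequence meets it. Conversely, $\|\XI_k\|\le4$ for large $k$, so any input that meets it has a masking tail. Apply Proposition~\ref{prop:crit} and Theorem~\ref{thm:main}(i) and (ii).
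\end{proof}

\subsection{Real Poles}

The plant of Section~\ref{sec:siso} has complex poles, whereas thermal networks have real ones. If more modes and sensors are allowed, decoupled first-order lags suffice.

\begin{coro}
Detectability is undecidable for pairs of rational SWA models of the following form. All modes share a diagonal matrix $\A$ with entries in $[0,1/2]$ and an output matrix. The modes of the system differ only in their offsets, the fault has one mode, each output has noise in $[-1,1]$, and $\X$ is an invariant box.
\end{coro}

\begin{proof}
Use the tests from the proof of Theorem~\ref{thm:main}(i), with $\lambda$ the $2520$-th power of a small rational. Add to each letter a counter $g_k\in\Z/2520\Z$ and a bit $f_k$, and require $g_{k+1}=g_k+1$ and $f_k=\ind{t_{k+1}\notin\W_0}$. These requirements say which letters may follow a letter $\gamma$. They are equivalent to the tests
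\[
\sum_{e\ge1}\lambda^e\,\ind{u_{o+e}\text{ may follow }\gamma}+\ind{u_o\ne\gamma}-\lambda/2\ge0 .
\]
Now $E_3(o)=\mu f_o$. Every $j\le9$ divides $2520$, so for any function $\phi$ on the alphabet,
\[
\sum_{i\ge1}\lambda^i\phi(u_{o+ji})=\sum_{e\ge1}(\lambda^{1/j})^e\,\ind{g_{o+e}\equiv g_o\bmod j}\,\phi(u_{o+e}),
\]
and likewise for $\mu$. After splitting according to $u_o$, each inequality involves a function of $u_o$ plus finitely many sums $\sum_{e\ge0}r^e\phi(u_{o+e})$ with rational $r\in(0,1/2]$.

Take the letters as modes, with $\sigma_k=u_{-k}$. Each such sum is the steady state of $x_{k+1}=rx_k+\phi(\sigma_k)$, and the function of $u_o$ corresponds to $r=0$. Give each inequality its own states and its own output, scaled to have steady-state magnitude at most $4$. Choose the offset of the fault so that all its steady-state outputs equal $2$. A schedule then stays within distance $2$ of the fault's output exactly when all the inequalities hold. The proof of Proposition~\ref{prop:crit} applies with $|\Gamma|^R$ blocks in place of $2^R$ and with other constants. Proposition~\ref{prop:comp} completes the reduction.
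\end{proof}

\section{Illustrative Example}

The $5$-clock alone shows why a search for periodic masking patterns fails. Take $\Gamma=\F_5^*$ and $\lambda=1/100$, and keep only the error forms \eqref{eq:G}. The digits \eqref{eq:model} at the positions $1,\dots,25$ are
\[
1\,2\,3\,4\,\mathbf 1\quad 1\,2\,3\,4\,\mathbf 2\quad 1\,2\,3\,4\,\mathbf 3\quad 1\,2\,3\,4\,\mathbf 4\quad 1\,2\,3\,4\,\mathbf 1,
\]
with the holes in bold. At the origin $o=5$ we have $r=1$, so
\[
F_5(5,i)=\ind{s_{5+i}=2}-\ind{s_{5+2i}=4}.
\]
This equals $0$ for $i=1,\dots,4$ and $1$ for $i=5$. The tests at this origin hold with a slack of order $\lambda^5$. At $o=25$ the slack is of order $\lambda^{25}$.

No periodic sequence passes the tests. After enough subsamplings its period would be coprime to $5$, which contradicts \eqref{eq:level}. Proposition~\ref{prop:siso} therefore gives an undetectable fault with no periodic schedule satisfying $\sup_k|z_k|\le2$.

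Periodic sequences nevertheless come very close. Repeat the first $5^m$ digits. The tests still hold at all origins not divisible by $5^m$. At the other origins, $F_5$ vanishes, and the error forms are nonzero only when $5^m\mid i$, where $|G|\le3$. The violation is thus less than $4\lambda^{5^m}$. For the $25$ digits displayed above it is less than $4\cdot10^{-50}$.

\section{Conclusions and Discussion}

We have shown that the converse theorem for $T$-detectability has no counterpart for models with bounded sensor noise. This remains true when the dynamics are contracting and time-invariant and the only hybrid feature is one on/off actuator. Faults can be undetectable without having a periodic, or even a computable, masking sequence. Since the undetectable cases are not recursively enumerable, no system of finite, algorithmically checkable certificates covers all of them.

The undecidability is confined to the neighborhood of the critical noise bound. With a margin on that bound the problem is decidable, and Theorem~\ref{thm:main}(iii) determines its complexity in terms of the number of bits of the margin. For a method that is to handle all stable switched models, such a margin, or some other restriction, is necessary.

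Our plant is far larger than any practical model, and we have not tried to reduce its order. The least order at which undecidability occurs is open. The reduction to one sensor also uses the asymmetry of the stuck position. It does not cover an actuator stuck at exactly one half, where the question is whether some $\pm1$ input keeps the output of a given stable filter in $[-1,1]$.

\end{document}
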